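\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\eps}{\epsilon}
\newcommand{\pr}{\mathop{\mathbf{Pr}}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{PMAC Learning of Coverage Functions by Relabeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman and Kothari proved that uniform random examples of a coverage function
$c$ suffice to approximate it within a factor $1+\gamma$, outside a set of
measure $\delta$, in time polynomial in $n$, $1/\gamma$ and $1/\delta$. Their
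proof splits the cube recursively and relies on a concentration inequality for
submodular functions. We give a short, self-contained proof that needs neither.
We apply one decreasing function to all the labels, learn the result once with
additive error, and invert. This works because $e^{-c/t}$ has non-negative,
decreasing Fourier coefficients for every $t>0$, and because all but a
$\delta$-fraction of the values of $c$ fall into $O(\log(2/\delta))$ dyadic
intervals or are zero. The proof gives the full theorem, with the exponents of
$1/\delta$ halved in both the running time and the number of examples.
\end{abstract}

\section{Introduction}

Let $A_1,\ldots,A_n$ be subsets of a finite universe $U$ whose elements have
weights $w(u)\ge 0$. The associated \emph{coverage function} assigns to each
$X\subseteq[n]$ the total weight $c(X)=w(\bigcup_{i\in X}A_i)$. In the PMAC model
of \citet{BH}, a learner sees the values of $c$ at random points and must predict
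it within a small multiplicative factor at most other points. The main theorem of
\citet[Thm.~1.3]{FK} says that over the uniform distribution this can be done in
fully polynomial time, however large the universe is and whatever the weights are.

The difficulty is that additive accuracy says nothing about the points where $c$
is much smaller than its maximum, and these can make up half of the cube. Feldman
and Kothari deal with such points by restricting the domain to smaller and smaller
subcubes. We leave the domain intact and transform the range.

\subsection{Our Results}

We give a simpler proof of their theorem, in the following stronger form.

\begin{theorem}\label{thm:main}
Let $\gamma,\delta\in(0,1]$. From uniform random examples of an arbitrary coverage
function $c$ one can compute a hypothesis $h$ that, with probability at least
$2/3$, satisfies
\[
\pr_X\big[h(X)\le c(X)\le(1+\gamma)h(X)\big]\ge 1-\delta .
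\]
This takes $\log n\cdot\tilde O\big(\frac1{\gamma^4\delta^2}\big)$ examples and
$\tilde O\big(\frac n{\gamma^4\delta^2}+\frac1{\gamma^8\delta^4}\big)$ time.
\end{theorem}

The original statement has $\delta^4$ and $\delta^8$ in place of $\delta^2$ and
$\delta^4$. Our proof rests on two facts, each proved in a few lines.
\begin{enumerate}
\item For every $t>0$, the Fourier coefficients of $e^{-c/t}$ form a probability
distribution and decrease under inclusion (Lem.~\ref{lem:exp}). Functions with
this property are easy to learn with additive error. Moreover, an additive
approximation of $e^{-c/t}$ gives a multiplicative approximation of $c$ wherever
$c$ is of order $t$.
\item Logarithmically many values of $t$ account for almost all points
(Lem.~\ref{lem:scales}), and they can be read off the labels of a small sample.
\end{enumerate}
The property in the first fact is preserved by averaging, so a single run of the
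additive learner serves all these values of $t$.

\subsection{Related Work}

The only earlier proof of this theorem that we know is that of \citet{FK}. It uses
an exponential lower-tail bound for Lipschitz submodular functions \citep{BLM,Von}
to show that either $c$ is rarely small, or some variable forces it to be large.
At each level of a recursion, their algorithm estimates the maximum of $c$, tests
which case holds, searches for the variable if necessary, and runs an additive
learner with amplified confidence on examples obtained by rejection sampling. None
of these steps occurs here, and we do not use their junta theorem. Our only
outside tools are Parseval's identity and the inequalities of Markov and
Hoeffding. The better exponents are a by-product: we apply Markov's inequality to
the squared error, and we discard no examples.

\citet{FV} extended PMAC learning over the uniform distribution to all
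non-negative submodular functions. Their algorithm also recurses on subcubes, and
its running time is exponential in $1/(\gamma\delta)$, so it does not give
Thm.~\ref{thm:main}.

Several of our ingredients are borrowed. The use of decreasing Fourier
coefficients to search for the large ones is due to \citet{FK} and, independently,
\citet{YBC}. Sec.~\ref{sec:pac} is a one-pass version of that search, and its
error bound is the spectral-norm argument of \citet{KM}. The representation of
$e^{-c/t}$ in Lem.~\ref{lem:exp} is the finite case of the Poisson avoidance
formula from the theory of capacities and random sets \citep{Cho,Mat}.
Lem.~\ref{lem:scales} is proved by a volume argument of the usual kind, and
Cor.~\ref{cor:sample} by a standard missing-mass computation \citep{Good}. Our
contribution is the reduction from multiplicative to additive learning built from
these facts, which to our knowledge is new.

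\section{Preliminaries}

Our functions are defined on subsets of $[n]$, where $n\ge2$. A random $X$ is
always a uniform subset of $[n]$. Coverage functions are monotone and subadditive.
Since $X\sd Z\subseteq X\cup Z$ and $Z\subseteq X\cup(X\sd Z)$, they satisfy
\begin{equation}\label{eq:triangle}
|c(X\sd Z)-c(Z)|\le c(X)\qquad\text{for all }X,Z\subseteq[n].
\end{equation}

\subsection{Learning Model}

An \emph{example} of a function $f$ is a pair $(X,f(X))$ with $X$ random, and
examples are independent. We charge unit time for arithmetic on labels, including
rounding to a power of two and exponentiation. Remark~\ref{rem:variants} shows how
to do without exponentiation. The notation $\tilde O$ hides factors
polylogarithmic in its argument.

\subsection{Fourier Analysis on the Boolean Cube}

Put $\chi_T(X)=(-1)^{|T\cap X|}$ and $\hat f(T)=\E[f(X)\chi_T(X)]$. Then
$f=\sum_T\hat f(T)\chi_T$, and Parseval's identity reads
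$\E[f^2]=\sum_T\hat f(T)^2$. Let $\M$ be the class of functions $f$ such that
\[
\hat f(T)\ge\hat f(V)\ge0\quad\text{whenever }T\subseteq V,
\qquad\text{and}\qquad \sum_T\hat f(T)\le1 .
\]
This class is convex and contains $0$, and its members satisfy $|f|\le1$. If
$f\in\M$ and $\tilde f(T)$ is the average of $f(X)\chi_T(X)$ over $m$ examples,
then Hoeffding's inequality gives, for each fixed $T$ and $\theta>0$,
\begin{equation}\label{eq:hoeffding}
\pr\big[|\tilde f(T)-\hat f(T)|>\theta\big]\le 2e^{-m\theta^2/2}.
\end{equation}

\section{Learning Coverage Functions on the Uniform Distribution}

Throughout this section $c$ is a coverage function.

\subsection{Structural Results}

\begin{lemma}\label{lem:exp}
For every $t>0$, the function $e^{-c/t}$ belongs to $\M$.
\end{lemma}
\begin{proof}
Mark each $u\in U$ independently with probability $1-e^{-w(u)/t}$, and let $S$ be
the set of indices $i$ for which $A_i$ contains a marked element. A set $X$ misses
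$S$ exactly when nothing that it covers is marked. Hence
\[
e^{-c(X)/t}=\pr_S[X\cap S=\emptyset]
=\E_S\Big[\prod_{i\in S}\frac{1+\chi_{\{i\}}(X)}2\Big]
=\sum_T\E_S\big[2^{-|S|}\,\one[T\subseteq S]\big]\,\chi_T(X).
\]
The coefficients on the right are non-negative, do not increase as $T$ grows, and
sum to $1$.
\end{proof}

If $c(X)>0$, the \emph{scale} of $X$ is the integer power of two $t$ for which
$t/2<c(X)\le t$. Points with $c(X)=0$ have no scale. Let $t_0>t_1>\cdots$ be the
scales that occur, and let $p_j$ be the probability that a random $X$ has scale
$t_j$. Consecutive scales can be arbitrarily far apart, but the $p_j$ obey a
geometric bound.

\begin{lemma}\label{lem:scales}
For every $j$, we have $p_j\le2^{-\lfloor j/3\rfloor}$.
\end{lemma}
\begin{proof}
Let $F(y)=\pr[c(X)\le y]$ and fix a point $Z$ of scale $t_j$. By
\eqref{eq:triangle}, the bijection $X\mapsto X\sd Z$ maps $\{c\le t_j/4\}$ into
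$\{t_j/4<c\le2t_j\}$. Therefore $F(t_j/4)\le F(2t_j)/2$. If $t_{j+3}$ exists, then
$2t_{j+3}\le t_j/4$, and so $F(2t_{j+3})\le F(2t_j)/2$. By induction,
$p_j\le F(2t_j)\le2^{-\lfloor j/3\rfloor}$.
\end{proof}

It follows that a sample contains few scales and misses only rare ones.

\begin{corollary}\label{cor:sample}
Let $k\ge0$ be an integer and $L=36(k+2)$. Let $R$ be the set of scales seen in
$2^k$ examples, and let $\mu=\sum_{j:\,t_j\notin R}p_j$. With probability at least
$5/6$, both $|R|\le L$ and $\mu\le L/2^k$.
\end{corollary}
\begin{proof}
With $N=2^k$ we have $\E[|R|]=\sum_j(1-(1-p_j)^N)$ and
$\E[N\mu]=\sum_jNp_j(1-p_j)^N$. In both sums the $j$th term is at most
$\min\{1,Np_j\}$. By Lem.~\ref{lem:scales}, both sums are therefore at most
\[
3\sum_{i\ge0}\min\{1,2^{k-i}\}=3(k+2)=L/12 .
\]
By Markov's inequality, each of $|R|$ and $N\mu$ exceeds $L$ with probability at
most $1/12$.
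\end{proof}

\subsection{PAC Learning}\label{sec:pac}

For $f\in\M$, every subset of a set with a large coefficient has a large
coefficient. Such sets can therefore be built one element at a time.

\begin{algorithm}[H]
\caption{Learning $f\in\M$ with additive error $\eps$}\label{alg:pac}
\begin{algorithmic}[1]
\STATE Set $\theta=\eps^2/4$ and draw $m=\lceil2\theta^{-2}\ln(36n/\theta)\rceil$
examples. Say that $T$ \emph{passes} if $\tilde f(T)\ge2\theta$.
\STATE Start with $\bS=\{\emptyset\}$. In round $i=1,\ldots,n$, test $\{i\}$. If
it passes, test $T\cup\{i\}$ for each $T$ that was in $\bS$ at the start of the
round, and add to $\bS$ the sets that pass.
\STATE Return $g=\sum_{T\in\bS}\tilde f(T)\chi_T$. (If $|\bS|$ ever exceeds
$2/\theta$, stop at once and return $0$.)
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pac}
Let $f\in\M$ and $\eps\in(0,1]$. With probability at least $5/6$, the output of
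Algorithm~\ref{alg:pac} satisfies $\E[(f-g)^2]\le\eps^2$. The algorithm takes
$\log n\cdot\tilde O(1/\eps^4)$ examples and $\tilde O(n/\eps^4+1/\eps^8)$ time.
\end{theorem}
\begin{proof}
The family $\T=\{\emptyset\}\cup\{T:\hat f(T)\ge\theta\}$ does not depend on the
sample and has at most $2/\theta$ members. Consider $\emptyset$ and the sets
$T\cup\{i\}$ with $T\in\T$ and $i\in[n]$. There are at most $3n/\theta$ of them,
and they include all of $\T$. By \eqref{eq:hoeffding} and a union bound, with
probability at least $5/6$ all their coefficients are estimated within $\theta$.
Assume that this happens.

As long as $\bS\subseteq\T$, every tested set is estimated within $\theta$, so it
passes only if it lies in $\T$. Thus $\bS\subseteq\T$ throughout, and the
algorithm does not stop early. On the other hand, if $\hat f(T)\ge3\theta$, then
all subsets of $T$ have coefficient at least $3\theta$ and pass. By induction,
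$T\cap[i]\in\bS$ after round $i$, so $T\in\bS$ at the end.

Now let $T\ne\emptyset$. If $T\in\bS$, then
$|\hat f(T)-\hat g(T)|\le\theta\le\hat f(T)$. Otherwise
$|\hat f(T)-\hat g(T)|=\hat f(T)<3\theta$. In either case the squared difference
is at most $3\theta\hat f(T)$. The empty set contributes at most $\theta^2$, so
Parseval's identity gives
\[
\E[(f-g)^2]\le\theta^2+3\theta\sum_T\hat f(T)\le4\theta=\eps^2 .
\]

Every singleton that passes is added to $\bS$, so any run makes
$n+O(1/\theta^2)$ tests. If we store the values of $\chi_T$ on the sample for each
$T\in\bS$, a test takes $O(m)$ time. The total is $O((n+1/\theta^2)m)$.
\end{proof}

\subsection{PMAC Learning}

The PMAC learner collects scales from one sample and uses them to define a
decreasing function $\psi$. It then learns $\psi\circ c$ from a second sample and
inverts $\psi$ on a grid.

\begin{algorithm}[H]
\caption{PMAC learning of coverage functions}\label{alg:pmac}
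\begin{algorithmic}[1]
\STATE Let $k\ge0$ be the least integer for which $L=36(k+2)$ satisfies
$L/2^k\le\delta/2$. Set $\eta=\gamma/(64L)$.
\STATE Draw $2^k$ examples and let $R$ be the set of their scales. If $|R|>L$,
return $0$. Otherwise put
\[
\psi(y)=\frac1L\sum_{t\in R}e^{-y/t},\qquad
G=\{\,j\gamma t/8\;:\;t\in R,\ j=1,\ldots,\lfloor8/\gamma\rfloor\,\}.
\]
\STATE Run Algorithm~\ref{alg:pac} with $\eps=\eta\sqrt{\delta/2}$ on fresh
examples, replacing each label $y$ by $\psi(y)$. Let $g$ be its output.
\STATE Return $h$, where $h(X)$ is the largest $y\in G$ with
$\psi(y)\ge g(X)+\eta$, or $0$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Thm.~\ref{thm:main} restated]
Let $\gamma,\delta\in(0,1]$. With probability at least $2/3$, the output of
Algorithm~\ref{alg:pmac} satisfies $h\le c\le(1+\gamma)h$ on at least a $1-\delta$
fraction of the points. The algorithm takes
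$\log n\cdot\tilde O\big(\frac1{\gamma^4\delta^2}\big)$ examples and
$\tilde O\big(\frac n{\gamma^4\delta^2}+\frac1{\gamma^8\delta^4}\big)$ time.
\end{theorem}
\begin{proof}
By Cor.~\ref{cor:sample}, with probability at least $5/6$ we have $|R|\le L$ and
$\mu\le\delta/2$. Fix such an $R$. Then $f=\psi\circ c$ is a convex combination of
$0$ and the functions $e^{-c/t}$, $t\in R$, so $f\in\M$ by Lem.~\ref{lem:exp}. By
Thm.~\ref{thm:pac}, with probability at least $5/6$ we get
$\E[(f-g)^2]\le\eta^2\delta/2$, and hence $\pr_X[|f(X)-g(X)|>\eta]\le\delta/2$.

So with probability at least $2/3$, all but a $\delta$-fraction of the points $X$
have the following two properties, where $v=c(X)$. First, either $v=0$ or the
scale of $X$ lies in $R$. Second,
\begin{equation}\label{eq:sandwich}
\psi(v)\le g(X)+\eta\le\psi(v)+2\eta .
\end{equation}
Fix such an $X$. If $G$ is non-empty then $\psi$ is strictly decreasing, so by the
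left inequality no $y>v$ qualifies in step~4. Thus $0\le h(X)\le v$, which settles
the case $v=0$.

Otherwise $t/2<v\le t$ for some $t\in R$. The interval
$[v-\gamma t/4,\;v-\gamma t/8]$ lies in $(0,t]$ and has length $\gamma t/8$, so it
contains some $y\in G$. On $[0,t]$ we have $-\psi'\ge1/(eLt)\ge1/(4Lt)$, and
therefore
\[
\psi(y)\ge\psi(v)+\frac{\gamma t}8\cdot\frac1{4Lt}=\psi(v)+2\eta .
\]
By the right inequality of \eqref{eq:sandwich}, this $y$ qualifies in step~4. Hence
\[
h(X)\ge v-\gamma t/4\ge(1-\gamma/2)\,v\ge v/(1+\gamma).
\]

For the cost, note that $L=O(\log(2/\delta))$, $2^k=O(L/\delta)$ and
$1/\eps^2=O(L^2/(\gamma^2\delta))$. Relabeling an example takes $O(L)$ time, and
$|G|\le8L/\gamma$. The stated bounds now follow from Thm.~\ref{thm:pac}. Since $g$
has $O(1/\eps^2)$ terms, $h$ can also be evaluated in polynomial time.
\end{proof}

\begin{remark}\label{rem:variants}
The proof is unaffected by two changes of convention.
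(a) \citet{FK} also allow a constant $a\ge0$ to be added to $c$. This preserves
\eqref{eq:triangle}, and it multiplies $e^{-c/t}$ by $e^{-a/t}\le1$, which
preserves membership in $\M$.
(b) To avoid exponentiation, replace $e^{-y/t}$ in the definition of $\psi$ by
$t/(t+y)=\int_0^\infty e^{-s}e^{-sy/t}\,ds$. By Lem.~\ref{lem:exp}, $t/(t+c)$ is
an average of members of $\M$ and so lies in $\M$. The bound $-\psi'\ge1/(4Lt)$ on
$[0,t]$ still holds.
\end{remark}

\begin{remark}
The additive learning theorem of \citet[Thm.~1.2]{FK} also follows. Suppose that
$c\le1$. In the proof of Lem.~\ref{lem:exp}, mark at most one element of
$\bigcup_iA_i$, choosing $u$ with probability $w(u)$. Then
$\pr_S[X\cap S=\emptyset]=1-c(X)$, so $1-c\in\M$ and Thm.~\ref{thm:pac} applies to
it.
\end{remark}

\section{Conclusions}

Over the uniform distribution, multiplicative learning of a coverage function is
one instance of additive learning with different labels. The two facts behind this
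use different hypotheses. Lem.~\ref{lem:exp} uses the coverage structure.
Lem.~\ref{lem:scales} uses only \eqref{eq:triangle} and the invariance of the
uniform distribution under symmetric difference, so it holds for every
non-negative monotone subadditive function. As in the original PMAC algorithm, the
hypothesis need not itself be a coverage function.

\begin{thebibliography}{99}

\bibitem[Balcan and Harvey(2011)]{BH}
M.-F. Balcan and N.~J.~A. Harvey.
Learning submodular functions.
In \emph{STOC}, 2011. Full version: arXiv:1008.2159.

\bibitem[Boucheron et~al.(2000)]{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
A sharp concentration inequality with applications.
\emph{Random Structures \& Algorithms}, 16(3):277--292, 2000.

\bibitem[Choquet(1954)]{Cho}
G.~Choquet.
Theory of capacities.
\emph{Annales de l'Institut Fourier}, 5:131--295, 1954.

\bibitem[Feldman and Kothari(2014)]{FK}
V.~Feldman and P.~Kothari.
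Learning coverage functions and private release of marginals.
In \emph{COLT}, 2014. Theorem numbers refer to arXiv:1304.2079.

\bibitem[Feldman and Vondr\'ak(2013)]{FV}
V.~Feldman and J.~Vondr\'ak.
Optimal bounds on approximation of submodular and XOS functions by juntas.
In \emph{FOCS}, 2013. arXiv:1307.3301.

\bibitem[Good(1953)]{Good}
I.~J. Good.
The population frequencies of species and the estimation of population parameters.
\emph{Biometrika}, 40:237--264, 1953.

\bibitem[Kushilevitz and Mansour(1993)]{KM}
E.~Kushilevitz and Y.~Mansour.
Learning decision trees using the Fourier spectrum.
\emph{SIAM Journal on Computing}, 22(6):1331--1348, 1993.

\bibitem[Matheron(1975)]{Mat}
G.~Matheron.
\emph{Random Sets and Integral Geometry}.
Wiley, 1975.

\bibitem[Vondr\'ak(2010)]{Von}
J.~Vondr\'ak.
A note on concentration of submodular functions.
arXiv:1005.2791, 2010.

\bibitem[Yang et~al.(2013)]{YBC}
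L.~Yang, A.~Blum, and J.~Carbonell.
Learnability of DNF with representation-specific queries.
In \emph{ITCS}, 2013.

\end{thebibliography}
\end{document}
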